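# How Many Inputs Can Be Certified Beyond the Gaussian Radius?

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates from randomized smoothing are issued one input at a time, and defenses are compared by the fraction of inputs they certify. The general impossibility results, however, assume robustness at every input. This leaves two questions: (i) whether a mechanism can exceed the radius of the Gaussian mechanism by giving up some inputs, and (ii) how many inputs it must give up. We study both for $D_{MR}$ robustness, allowing arbitrary input-dependent mechanisms of a given mean squared error. At $\tau>1$ times the Gaussian $\ell_2$ radius, the best fraction that can be guaranteed for every data distribution is
$$\exp\big(-(2+o(1))\sqrt{\epsilon d(\tau^2-1)}\big),$$
where $d$ is the dimension and $\epsilon$ is the divergence budget. It is attained by combining Gaussian noise with vector quantization. In $\ell_\infty$ norm, the fraction also falls from $1$ to $\exp(-\Theta(\sqrt d))$ exactly at the Gaussian radius. We determine the constant in this exponent in the limits of small $\epsilon$ and of large $\tau$.

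## 1 Introduction

Neural networks can be misled by small perturbations of their inputs, and randomized smoothing is among the few provable remedies that scale to large models (Lecuyer et al., 2019; Li et al., 2019; Cohen et al., 2019). Anonymous (n.d.) studies it through differential privacy. In that framework, a mechanism $\mathcal A$ is robust *on a sample* $x$ if $\mathcal A(x')$ is close in divergence to $\mathcal A(x)$ for every $x'$ near $x$. That work argues that Gaussian noise is nearly optimal for $D_{MR}$ robustness, and that the $\ell_\infty$ radius is limited to $O(1/\sqrt d)$.

Its definition concerns one sample, and its experiments plot the fraction of samples certified at each radius. Its lower bounds, in contrast, require robustness on the whole domain. The distinction is real. Rounding to a grid violates every global divergence bound, yet it is perfectly robust on all inputs away from the cell walls. So the lower bounds do not exclude a mechanism that certifies 99% of the inputs at a much larger radius. We therefore ask: *over all mechanisms with a given noise level, what is the best possible curve of certified fraction against radius?*

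| Norm | Gaussian radius $r_G$ | $\log(1/\text{fraction})/\sqrt{\epsilon d}$ at radius $\tau r_G$, $\tau>1$ | Mechanism | Proved optimal |
|---|---|---|---|---|
| $\ell_2$ | $\alpha\sqrt{2\epsilon}$ | $2\sqrt{\tau^2-1}$ | add noise, shrink to a Voronoi center | for every $\epsilon$ |
| $\ell_\infty$ | $\alpha\sqrt{2\epsilon/d}$ | $(1-q)/\sqrt q$, where $q=\sqrt{1+3/\tau^2}-1$ | add noise to $qd$ coordinates, round the rest | as $\epsilon\to0$ or $\tau\to\infty$ |

Table 1: Summary of the results, at noise level $\alpha$ and as $d\to\infty$.

We make three contributions, summarized in Table 1.

1. In both norms, certifying even an $e^{-o(\sqrt d)}$ fraction of the inputs forces $r\le(1+o(1))r_G$.
2. In $\ell_2$ norm, we find the exact exponent of the curve beyond $r_G$, together with an optimal mechanism.
3. In $\ell_\infty$ norm, we find the order of the exponent for every $\epsilon$, and its exact constant in the limit of small $\epsilon$.

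## 2 Related Work

Three lines of work are close to ours. The first bounds the power of smoothing. Anonymous (n.d.) and Zheng et al. (2020) bound the noise needed for $D_{MR}$ robustness up to a factor $\sqrt{\log d}$. Blum et al. (2020) and Kumar et al. (2020) treat additive noise. Yang et al. (2020) let the noise depend on the input, but require the guarantee everywhere. Súkeník et al. (2022) work at a single input, but only with Gaussians of varying scale. Our bounds drop both restrictions.

The second line is differential privacy. Fingerprinting gives the $\sqrt d$ barrier for arbitrary mechanisms (Bun et al., 2018; Steinke & Ullman, 2016). Nikolov & Tang (2023) prove near optimality of Gaussian noise at each dataset, among unbiased mechanisms. Wei et al. (2026) prove its asymptotically exact optimality among additive mechanisms under approximate privacy. All of these assume privacy at every dataset. Privacy at some datasets only was proposed by Hall et al. (2013) and Soria-Comas et al. (2017). We know of no earlier sharp trade-off between error, divergence and the fraction of protected inputs.

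The third line concerns deterministic mechanisms, for which our question is one about padded partitions (Mendel & Naor, 2007; Naor, 2021). Our subject is the interaction of such partitions with noise, which volume arguments alone do not control. We borrow the Poisson–Voronoi partition, and the factor $\sqrt2$ from the packing arguments of Blichfeldt (1929) and Rankin (1955). Shrinking the output of the Gaussian mechanism appears in Balle & Wang (2018).

## 3 Robustness on a Fraction of the Inputs

We write $|G|$ for Lebesgue measure, $B$ for the closed Euclidean unit ball, and $Q=[-1,1]^d$. With $D_\omega$ the Rényi divergence of order $\omega$, let $D_{MR}=\sup_{\omega>1}D_\omega/\omega$.

**Definition 1 (Noise Level).** *A mechanism is a Markov kernel $\mathcal A$ from $\mathbb R^d$ to $\mathbb R^d$. It has noise level $\alpha$ if $\mathbb E\|\mathcal A(x)-x\|_2^2\le d\alpha^2$ for all $x$.*

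Anonymous (n.d.) measures noise by $\mathbb E\|\mathcal A(x)-x\|_\infty$ instead. We return to that measure in Corollary 11.

**Definition 2 (Certified Set, after Anonymous (n.d.)).** *Fix a norm and $r,\epsilon>0$. The set $\mathrm{Cert}(\mathcal A)$ consists of all $x$ such that*
$$\max\{D_{MR}(\mathcal A(x)\|\mathcal A(x')),\,D_{MR}(\mathcal A(x')\|\mathcal A(x))\}\le\epsilon\quad\text{whenever }\|x'-x\|\le r.$$

Rényi divergence is a supremum over finite partitions (van Erven & Harremoës, 2014). Hence $\mathrm{Cert}(\mathcal A)$ is exactly the set on which $f\circ\mathcal A$ is robust for every base classifier $f$.

**Definition 3 (Certified Fraction).** *For $p\in\{2,\infty\}$, define the exponent $t_p$ by*
$$e^{-t_p}=\inf_\mu\,\sup_{\mathcal A}\,\mu(\mathrm{Cert}(\mathcal A)).$$
*Here the norm is $\ell_p$, $\mu$ ranges over distributions on $\mathbb R^d$ (we use inner measure), and $\mathcal A$ ranges over mechanisms of noise level $\alpha$.*

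The mechanism may thus be tailored to the data distribution. Adding $\mathcal N(0,\alpha^2I_d)$ certifies every input up to the radius $r_G$ in Table 1, so $t_p=0$ for $r\le r_G$. Unless stated otherwise, **we take $r=\tau r_G$, fix $\tau>1$ and $\epsilon>0$, and let $d\to\infty$.**

Our lower bounds show that certified points must be surrounded by much larger volumes. They are applied through the following observation.

**Lemma 4.** *Suppose that $|G+\rho Q|\ge e^T|G|$ for every $\mathcal A$ of noise level $\alpha$ and every compact $G\subseteq\mathrm{Cert}(\mathcal A)$. Then $t_p\ge T$.*

Indeed, if $\mu$ is uniform on $[0,\ell]^d$, then $\mu(\mathrm{Cert}(\mathcal A))\le e^{-T}(1+2\rho/\ell)^d$, and we let $\ell\to\infty$. All other proofs are in Appendix B.

### 3.1 The Certified Fraction in $\ell_2$ Norm

We start with the mechanism. Given a discrete set of centers, let $c(x)$ be the center nearest to $x$. Define $\sigma$ and $R$ by $\sigma^2=r^2/(2\epsilon)$ and $1/\alpha^2=1/\sigma^2+d/R^2$, and put
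$$\mathcal A(x)=c(x)+\frac{R^2}{R^2+d\sigma^2}\,\big(x+z-c(x)\big),\qquad z\sim\mathcal N(0,\sigma^2I_d).\tag{1}$$
If $c(x)$ is not unique or $\|x-c(x)\|_2>R$, put $\mathcal A(x)=x$. The noise $z$ is large enough to certify radius $r$, and shrinkage brings the error back down to $\alpha$. The certificate is lost near the boundaries of the cells.

**Theorem 5.** *Mechanism (1) has noise level $\alpha$. With centers drawn from a suitable Poisson process, it certifies each fixed $x$ with probability at least $\exp(-2\sqrt{\epsilon d(\tau^2-1)}-O(1))$.*

A general mechanism need not have cells, and its output law may vary irregularly even inside a certified ball. The next theorem shows that this freedom gains nothing to leading order.

**Theorem 6 (Lower Bound in $\ell_2$ Norm).** *For every $\mathcal A$ of noise level $\alpha$ and every compact $G\subseteq\mathrm{Cert}(\mathcal A)$,*
$$|G+\sqrt2\,rB|\ \ge\ \exp\big(2\sqrt{\epsilon d(\tau^2-1)}-O(d^{2/5})\big)\,|G|.$$
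*The implied constant depends only on $\epsilon$ and $\tau$.*

The proof pushes each certified point away from a nearby mean output. This expands volume, except to the extent that the mean follows the input. We bound that effect by revealing $M$ independent outputs. They cost at most $M\epsilon$ in information and locate the mean with variance proportional to $1/M$. Optimizing over $M$ gives the sharp constant.

**Corollary 7.** $t_2=2\sqrt{\epsilon d(\tau^2-1)}+O(d^{2/5})$. *In particular,*
$$\frac{r^2}{\alpha^2}=2\epsilon+\frac{t_2^2}{2d}+o(1).\tag{2}$$

This follows from Theorem 5 by Fubini's theorem, and from Theorem 6 by Lemma 4. Equation (2) has the form of the van Trees inequality (Gill & Levit, 1995), in which the precisions of an observation and of a prior add. Here the right to abandon inputs plays the part of the prior.

### 3.2 The Certified Fraction in $\ell_\infty$ Norm

In $\ell_\infty$ norm we apply noise and quantization to different coordinates. Let
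$$q=\sqrt{1+3/\tau^2}-1\in(0,1),\qquad \Psi(\tau)=\frac{1-q}{\sqrt q}.$$

**Theorem 8.** *Adding Gaussian noise to $\lfloor qd\rfloor$ coordinates and rounding the others gives $t_\infty\le(\Psi(\tau)+o(1))\sqrt{\epsilon d}$.*

We have $\Psi(\tau)\to0$ as $\tau\to1$, and $\Psi(\tau)\sim\sqrt{2/3}\,\tau$ as $\tau\to\infty$. Our first lower bound shows that both the threshold and this growth rate are correct for every $\epsilon$.

**Theorem 9 (Lower Bound in $\ell_\infty$ Norm).** *For all $\epsilon>0$ and $\tau>1$,*
$$\liminf_{d\to\infty}\frac{t_\infty}{\sqrt{\epsilon d}}\ \ge\ \max\Big\{\frac{(\tau-1)^2}{3\tau},\ \sqrt{2/3}\,\tau-\sqrt3\Big\}.$$

Since $t_p$ is nondecreasing in $r$, Corollary 7 and Theorem 9 answer the first question. In either norm, $t_p=o(\sqrt d)$ forces $r\le(1+o(1))r_G$. For small $\epsilon$, we can identify the entire $\ell_\infty$ curve.

**Theorem 10.** *For every $\gamma>0$ there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $\tau>1$,*
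$$\liminf_{d\to\infty}\frac{t_\infty}{\sqrt{\epsilon d}}\ \ge\ \Psi(\tau)-\gamma\tau.$$

Finally, we give an explicit bound for the image domain and the noise measure of Anonymous (n.d.). It holds for all $d$, $r$ and $\epsilon$.

**Corollary 11.** *Suppose $\mathbb E\|\mathcal A(x)-x\|_\infty\le\alpha$ on $[0,1]^d$. The fraction of $[0,1]^d$ certified at $\ell_\infty$ radius $r$ is at most*
$$\exp\Big(-\frac{3dr}{8(\alpha+2r)}+2dr+\epsilon+2\sqrt{\epsilon d\log2}\Big).$$

## 4 Numerical Illustration

The results concern all mechanisms, so we evaluate the formulas rather than train models. Table 2 compares our mechanisms with the same constructions using quantization alone. Gaussian noise of level $\alpha$ certifies no input at these radii.

| $\tau$ | $\ell_2$: combined | $\ell_2$: quantization alone | $\ell_\infty$: combined | $\ell_\infty$: quantization alone |
|---|---|---|---|---|
| 1.1 | 0.92 | 2.20 | 0.14 | 0.90 |
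| 1.5 | 2.24 | 3.00 | 0.65 | 1.22 |
| 2 | 3.46 | 4.00 | 1.19 | 1.63 |
| 4 | 7.75 | 8.00 | 3.04 | 3.27 |

Table 2: Limiting values of $\log(1/\text{fraction})/\sqrt{\epsilon d}$. Smaller is better.

For a finite example, take the ImageNet dimension $d=150528$, with $\alpha=0.1$, $r=2/255$ and $\epsilon=1$. Corollary 11 bounds the certified fraction of the cube by $e^{-800}$.

## 5 Conclusion

Requiring robustness on only some inputs does not move the Gaussian barrier. Just beyond it, the best certified fraction is $\exp(-\Theta(\sqrt d))$. We found the exact exponent in $\ell_2$ norm, and in $\ell_\infty$ norm in the limits $\epsilon\to0$ and $\tau\to\infty$. We expect $\Psi(\tau)$ to be exact for every fixed $\epsilon$ and $\tau$, but have not proved this.

The lower bounds concern spread-out data and certificates valid for all base classifiers. A defense that does better must therefore use structure in the data or in the classifier.

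## References

Anonymous. A unified framework for randomized smoothing based certified defenses. Manuscript under double-blind review, n.d.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.*, 1929.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM J. Comput.*, 2018.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

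R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

R. Hall, A. Rinaldo, and L. Wasserman. Random differential privacy. *J. Privacy and Confidentiality*, 2013.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

B. Li, C. Chen, W. Wang, and L. Carin. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.

M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

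R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.

J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, and D. Megías. Individual differential privacy: A utility-preserving formulation of differential privacy guarantees. *IEEE TIFS*, 2017.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

P. Súkeník, A. Kuvshinov, and S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

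T. Zheng, D. Wang, B. Li, and J. Xu. Towards assessment of randomized smoothing mechanisms for certifying adversarial robustness. arXiv:2005.07347, 2020.

## A Background on Divergences

We use the following standard facts.

**(F1)** If $D_{MR}(P\|P')\le\epsilon$, then $\mathrm{KL}(P\|P')\le\epsilon$ and $\mathrm{TV}(P,P')\le\sqrt{\epsilon/2}$. Also $\mathbb E_P(dP/dP')^\lambda\le e^{\lambda(1+\lambda)\epsilon}$ for all $\lambda>0$.

**(F2)** (Bun & Steinke, 2016.) We have $D_{MR}(\mathcal N(x,\sigma^2I)\|\mathcal N(x',\sigma^2I))=\|x-x'\|_2^2/(2\sigma^2)$. If consecutive members of $P_0,\dots,P_k$ have $D_{MR}\le\epsilon$ in both directions, then $D_{MR}(P_0\|P_k)\le k^2\epsilon$ (group privacy).

**(F3)** For any fixed law $\Lambda$, $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|\Lambda)$. If $\xi$ is uniform on $\{\pm1\}^d$, then Pinsker's inequality and independence give
$$\sum_j\mathbb E(\mathbb E[\xi_j|Y])^2\le2\sum_jI(\xi_j;Y)\le2I(\xi;Y).$$

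**(F4)** For $X\in\mathbb R^d$ and any function $g$, the conditional differential entropy of $X$ given $Y$ is at most $\frac d2\log\big(2\pi e\,\mathbb E\|X-g(Y)\|_2^2/d\big)$.

**(F5)** (Donsker–Varadhan.) $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$.

## B Omitted Proofs

Throughout the lower bounds we may assume $|G|>0$.

### B.1 The $\ell_2$ Norm

Rescale so that $r=1$, which gives $1/\alpha=\tau\sqrt{2\epsilon}$. All norms in this subsection are Euclidean.

**Proof of Theorem 5.** Here $R^2=d/(2\epsilon(\tau^2-1))$. With $\kappa=R^2/(R^2+d\sigma^2)$, the mean squared error of (1) is at most
$$(1-\kappa)^2R^2+\kappa^2d\sigma^2=\big(R^{-2}+(d\sigma^2)^{-1}\big)^{-1}=d\alpha^2.$$

By stationarity, take $x=0$. Let $a=R-1$ and $\eta=1/(\sqrt2a)$. By (F2), $0$ is certified if some center $c$ with $\|c\|\le a$ is the unique nearest center to every point of $B$. Another center $c'$ can prevent this only if
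$$\|c'\|^2-\|c\|^2\le2\|c'-c\|\le\eta\|c'-c\|^2+1/\eta.$$
Multiplying by $1-\eta$ and completing the square gives
$$\|(1-\eta)c'+\eta c\|^2\le\|c\|^2+1/\eta\le a^2(1+\eta)^2.$$
So $c'$ lies in a ball, determined by $c$, of volume $K|aB|$, where $K=\big(\frac{1+\eta}{1-\eta}\big)^d$.

Choose the intensity $1/(K|aB|)$. At most one center can be nearest to $0$, so the Mecke formula shows that $0$ is certified with probability at least $e^{-1}/K$. Finally,
$$\log K=\sqrt2\,d/R+O(1)=2\sqrt{\epsilon d(\tau^2-1)}+O(1).\qquad\square$$

For the lower bound, write $m(p)=\mathbb E\mathcal A(p)$ and $v(p)=\mathbb E\|\mathcal A(p)-m(p)\|^2$.

**Lemma 12.** *Let $F$ be a bounded Borel set with $|F|>0$, let $V,\kappa>0$, and let $\Lambda$ be a law. Suppose that $v(p)\le V$ and $\mathrm{KL}(\mathcal A(p)\|\Lambda)\le\kappa$ for all $p\in F$.*

*(a) For each integer $M\ge1$ there is a point $y$ with*
$$|\{p\in F:\|m(p)-y\|^2\le2V/M\}|\ge\tfrac14e^{-2M\kappa}|F|.$$

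*(b) If $\|p-c-\theta m(p)\|\le s$ on $F$, for some $c\in\mathbb R^d$ and $\theta,s>0$, then*
$$\log|F|\le\log|sB|+\frac\theta s\sqrt{2\kappa dV}+\kappa+O(\log d).$$

*Proof.* Let $P$ be uniform on $F$. Given $P$, draw $Y_1,\dots,Y_M$ independently from $\mathcal A(P)$, and let $\bar Y$ be their average. The joint law has divergence at most $M\kappa$ from $\mathrm{Unif}(F)\otimes\Lambda^{\otimes M}$.

(a) The event $\|m(P)-\bar Y\|^2\le2V/M$ has probability at least $1/2$. Let $\pi_0$ be its probability under the product law. Data processing gives $M\kappa\ge\frac12\log(1/\pi_0)-\log2$, so $\pi_0\ge\frac14e^{-2M\kappa}$. Under the product law, $\bar Y$ is independent of $P$, so some value $y$ of $\bar Y$ works.

(b) Given $P$, the vector $\bar Y-m(P)$ has mean zero. Therefore $\mathbb E\|P-c-\theta\bar Y\|^2\le s^2+\theta^2V/M$. The entropy of $P$ is $\log|F|$, so (F3) and (F4) give
$$\log|F|\le M\kappa+\frac d2\log\frac{2\pi es^2}{d}+\frac{d\theta^2V}{2Ms^2}.$$
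By Stirling's formula, the middle term is $\log|sB|+O(\log d)$. Take $M=\lceil(\theta/s)\sqrt{dV/(2\kappa)}\rceil$. $\square$

**Proof of Theorem 6.** We may take $d$ large. Let $n=\lceil d^{1/10}\rceil$, $\delta=1/n$, $s=1-\delta$ and $R_0=\alpha\sqrt d$. The noise bound says that $\|p-m(p)\|^2+v(p)\le R_0^2$ for every $p$.

*Step 1: fix the split between bias and variance.* By pigeonhole, there is $\gamma\in\{0,\delta,\dots,1-\delta\}$ such that
$$E=\{(x,p):x\in G,\ \|p-x\|\le s,\ \gamma R_0\le\|p-m(p)\|\le(\gamma+\delta)R_0\}$$
has measure at least $\delta|G||sB|$. On $E$ we have $v(p)\le V:=(1-\gamma^2)R_0^2$. Since $\delta R_0\ge1$, we also have $\|x-m(p)\|\le(\gamma+2\delta)R_0$.

*Step 2: push.* Put $h=\sqrt2/((\gamma+2\delta)R_0)$ and $w=x+h(x-m(p))$. On $E$ we have $\|w-x\|\le\sqrt2$. For fixed $p$, the map $x\mapsto w$ is affine with determinant $(1+h)^d$. Its inverse is
$$x_w(p)=\frac{w+h\,m(p)}{1+h}.$$
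Let $F_w=\{p:(x_w(p),p)\in E\}$. By Fubini's theorem,
$$(1+h)^d\,\delta\,|G|\,|sB|\le\int_{G+\sqrt2B}|F_w|\,dw.\tag{3}$$

*Step 3: bound each fiber.* Fix $w$ with $|F_w|>0$. Choose a maximal family $x_1,\dots,x_k$ in $G\cap(w+\sqrt2B)$ with pairwise distances greater than $2$. The vectors $x_i-w$ have pairwise negative inner products, so $k\le d+1$.

For $p\in F_w$, the point $x=x_w(p)$ is within distance $2$ of some $x_i$. Consider the chain $p,\ x,\ (x+x_i)/2,\ x_i$. Each link has length at most $1$ and an endpoint in $G$. By (F1) and (F2), $\mathrm{KL}(\mathcal A(p)\|\mathcal A(x_i))\le9\epsilon$. One index $i$ serves at least a $1/(d+1)$ fraction of $F_w$.

Apply Lemma 12(a) to that part of $F_w$, with $M=4n^4$. We obtain $F\subseteq F_w$ with
$$|F|\ge\frac{e^{-72\epsilon n^4}}{4(d+1)}\,|F_w|.$$
Since $h\sqrt V\le1/(\sqrt2\delta)$, the points $x_w(p)$ for $p\in F$ lie within distance $2h\sqrt{2V/M}\le\delta$ of each other.

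Let $\hat x\in G$ be one of these points. Every $p\in F$ is within $s+\delta=1$ of $\hat x$, so the divergence bound improves to $\mathrm{KL}(\mathcal A(p)\|\mathcal A(\hat x))\le\epsilon$ on $F$. Now apply Lemma 12(b) with $\kappa=\epsilon$, $c=w/(1+h)$ and $\theta=h/(1+h)\le h$. With $\lambda=1/(\tau s)<1$, it gives
$$\log|F_w|\le\log|sB|+dh\,\lambda\sqrt{1-\gamma^2}+O(n^4).$$

*Step 4: combine.* Insert this into (3) and use $dh^2=O(n^2)$. With $N=1-\lambda\sqrt{1-\gamma^2}$, we get
$$\log\frac{|G+\sqrt2B|}{|G|}\ge dhN-O(n^4)=2\tau\sqrt{\epsilon d}\,\frac{N}{\gamma+2\delta}-O(n^4).$$
Cauchy–Schwarz gives $N\ge\gamma\sqrt{1-\lambda^2}$, and clearly $N\ge1-\lambda$. Therefore
$$\frac{\gamma+2\delta}{N}\le\frac1{\sqrt{1-\lambda^2}}+\frac{2\delta}{1-\lambda}=\frac{\tau}{\sqrt{\tau^2-1}}+O(\delta).$$
Both $\delta\sqrt d$ and $n^4$ are $O(d^{2/5})$, which proves the theorem. $\square$

### B.2 The $\ell_\infty$ Norm

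Except in Lemma 13 and Corollary 11, rescale so that $\alpha=1$. Then $r=\tau\sqrt{2\epsilon/d}$ and $dr=\tau\sqrt{2\epsilon d}$. Put $a_*=\tau\sqrt{2q}$ and $c_*=(1-q)/a_*$. From $\tau^2(q^2+2q)=3$ we get $a_*^2=6/(q+2)\in(2,3)$, and
$$q^2\tau^2+\frac{(1-q)a_*^2}3=1,\qquad \frac3{2a_*}\Big(1-\frac1{a_*^2}-\frac{a_*^2}{4\tau^2}\Big)=c_*,\qquad dr\,c_*=\Psi(\tau)\sqrt{\epsilon d}.\tag{4}$$
For $a>0$, let $\varphi_a$ be the odd function with $\varphi_a'(z)=\frac3{2a}(1-z^2/a^2)_+$. It satisfies $|\varphi_a|\le1$.

**Proof of Theorem 8.** Add independent $\mathcal N(0,q\tau^2)$ noise to the first $k=\lfloor qd\rfloor$ coordinates. A shift in $rQ$ causes divergence at most $kr^2/(2q\tau^2)\le\epsilon$ in these coordinates.

Fix $a<a_*$. Round each remaining coordinate to a grid of spacing $2a$ with an independent uniform offset. If the squared rounding errors sum to more than $(1-q)a_*^2d/3$, output $x$ itself instead. By (4), the noise level is $1$ for every choice of offsets.

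For fixed $x$, the rounding errors $z_j$ are independent and uniform on $[-a,a]$. The point $x$ is certified if all $|z_j|<a-r$ and $\sum_j(|z_j|+r)^2\le(1-q)a_*^2d/3$. The first event has probability $(1-r/a)^{d-k}$. Given the first, the second has probability $1-o(1)$ by Chebyshev's inequality. Fubini's theorem gives $t_\infty\le(1-q)dr/a+O(1)$. Let $a\uparrow a_*$ and use (4). $\square$

Let $\kappa(u)$ be the Kullback–Leibler divergence of a random sign with mean $u$ from a uniform sign. Its power series gives $\kappa(u)\le\min\{\log2,\ u^2(1+u^2)/2\}$.

**Lemma 13.** *Let $G\subseteq\mathrm{Cert}(\mathcal A)$ be compact, let $X$ be uniform on $G$, let $Y\sim\mathcal A(X)$, and put $Z=X-Y$. For a nondecreasing $C^1$ function $w:\mathbb R\to[-1,1]$, put $I=\sum_j\mathbb E\kappa(w(Z_j))$. Then*
$$\log\frac{|G+rQ|}{|G|}\ge r\sum_j\mathbb E\min_{|z-Z_j|\le2r}w'(z)-\epsilon-2\sqrt{\epsilon I}.$$

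*Proof.* Given $(X,Y)$, draw $V\in\{\pm r\}^d$ with independent coordinates of means $rw(Z_j)$. Denote its conditional law by $k(v|Z)$, and set
$$c(z)=\sum_vk(v|z-v)=\prod_j\Big(1-\frac{w(z_j+r)-w(z_j-r)}2\Big).$$
Let $\ell=\log\frac{d\mathcal A(X)}{d\mathcal A(X+V)}(Y)$, using a jointly measurable version. The two laws are equivalent because $X$ is certified. Substituting $x'=x+v$, with $0/0=0$, gives
$$\mathbb E\frac{e^{-\ell}}{c(Z+V)}=\frac1{|G|}\int_{G+rQ}\int\sum_{v:\,x'-v\in G}\frac{k(v|x'-v-y)}{c(x'-y)}\,\mathcal A(x')(dy)\,dx'\le\frac{|G+rQ|}{|G|}.$$
By Jensen's inequality, the logarithm of the right side is at least $-\mathbb E\log c(Z+V)-\mathbb E\ell$. The first term is at least the sum in the statement, since $-\log(1-u)\ge u$.

To bound $\mathbb E\ell$, compare with the law in which $V$ is uniform and independent of $(X,Y)$. The divergence from that law is $I$. By (F5) and (F1), $\lambda\mathbb E\ell\le I+\lambda(1+\lambda)\epsilon$ for all $\lambda>0$. Hence $\mathbb E\ell\le\epsilon+2\sqrt{\epsilon I}$. $\square$

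**Proof of Theorem 9.** Take $w=\eta\varphi_a$ with $0<\eta\le1$. We have $\sum_j\mathbb E(|Z_j|+2r)^2\le d(1+2r)^2$ and $I\le\frac d2(1+\eta^2)\big(\frac{3\eta}{2a}\big)^2$. Lemmas 13 and 4 give
$$t_\infty\ge\frac{3\eta}{2a}\,dr\Big(1-\frac{(1+2r)^2}{a^2}-\frac{\sqrt{1+\eta^2}}\tau\Big)-\epsilon.$$
The choice $\eta=1$, $a=\sqrt3$ gives the second bound. For the first, put $\gamma=1-1/\tau$, $\eta^2=\gamma/2$ and $a^2=4/\gamma$. The bracket is then at least $\gamma/2-o(1)$. So the lower limit is at least $\frac38\gamma^2\tau\ge(\tau-1)^2/(3\tau)$. $\square$

**Proof of Corollary 11.** If $\mathcal A$ is defined only on $[0,1]^d$, precompose it with coordinatewise clipping. This preserves the certified points of the cube. Apply Lemma 13 with $w=\varphi_a$ and $a=2(\alpha+2r)$. Use $(1-z^2/a^2)_+\ge1-|z|/a$, together with $\mathbb E|Z_j|\le\alpha$, $I\le d\log2$ and $|G+rQ|\le e^{2dr}$. $\square$

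**Proof of Theorem 10.** We construct a bounded vector field whose average slope near $G$ is at least about $c_*$. We then transfer this slope to a large neighborhood, where it forces volume growth.

Parameters are chosen in the following order: a small $\delta$ with $1/\delta$ an integer, then a small $s_0$, then a small $\epsilon$, and finally a large $d$. Only the choice of $d$ depends on $\tau$. We may assume $r\le\sqrt\epsilon$ and $dr\ge2$. Constants in $O(\cdot)$ are absolute, and $\mathrm{avg}_j$ denotes the average over $j\in[d]$.

Write $G_\rho=G+\rho Q$ for a compact $G\subseteq\mathrm{Cert}(\mathcal A)$. Since $c_*<1$, we may assume $|G_r|\le e^{dr}|G|$. Put $\rho_1=(1-\delta)r$ and $\rho_2=\delta r$. Choose $s\in[s_0,2s_0]$ to be a multiple of $2\rho_1$, and hence also of $2\rho_2$.

*Step 1: the field.* Let $\varphi=\varphi_{a_*}$ and $L=3/(2a_*)$, and let $\chi$ clip a real number to $[-1/\delta,1/\delta]$. Let $\xi$ be uniform on $\{\pm1\}^d$, and let $\xi^{(j)}$ be $\xi$ with coordinate $j$ set to zero. For $\rho\in\{\rho_1,\rho_2\}$, define
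$$b_j(p)=\mathbb E\chi(p_j-\mathcal A(p)_j),\qquad g_j^\rho(x)=\varphi\big(\mathbb E\,b_j(x+\rho\xi^{(j)})\big),$$
$$D_j^\rho(x)=\frac{g_j^\rho(x+\rho e_j)-g_j^\rho(x-\rho e_j)}{2\rho}.$$
Suppose $x\in x_0+(r-\rho)Q$ with $x_0\in G$. We claim that, for some $C$ depending only on $\delta$,
$$|g_j^\rho(x)-\varphi(b_j(x_0))|=O(\sqrt\epsilon/\delta)\quad\text{for every }j,\tag{5}$$
$$\mathrm{avg}_j\,D_j^\rho(x)^2\le C^2,\tag{6}$$
$$\mathrm{avg}_j\,D_j^{\rho}(x)\ge c_*-O(\delta+\sqrt\epsilon/\delta)\quad\text{if }\rho=\rho_1.\tag{7}$$

By (F1), $|b_j(p)-b_j(x_0)|\le r+\sqrt{2\epsilon}/\delta$ on $x_0+rQ$. This proves (5).

For the other claims, draw $Y\sim\mathcal A(x+\rho\xi)$ and put $U=x-Y$, so that $\mathrm{avg}_j\,\mathbb EU_j^2\le(1+\rho)^2$. Let $\bar b_j$ and $\sigma_j^2$ be the mean and variance of $\chi(U_j)$. Then $\bar b_j^2+\sigma_j^2\le\mathbb EU_j^2$ and $\sigma_j\le1/\delta$. Let $k_j^2=\mathbb E(\mathbb E[\xi_j|Y])^2$. By (F3) with $\Lambda=\mathcal A(x_0)$, we have $\sum_jk_j^2\le2\epsilon$, that is, $\mathrm{avg}_j\,k_j^2\le r^2/\tau^2$.

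The two arguments of $\varphi$ in $D_j^\rho(x)$ are $b^\pm=\mathbb E[\chi(U_j\pm\rho)\mid\xi_j=\pm1]$. They satisfy
$$\frac{b^+-b^-}2=\mathbb E[\xi_j\chi(U_j+\rho\xi_j)]=\rho p_j+\mathbb E[\xi_j\chi(U_j)],$$
where $\mathbb P(|U_j|\le1/\delta-\rho)\le p_j\le1$. Chebyshev's inequality gives $\mathrm{avg}_j(1-p_j)=O(\delta^2)$, and Cauchy–Schwarz gives $|\mathbb E[\xi_j\chi(U_j)]|\le\sigma_jk_j$. Thus $|D_j^\rho(x)|\le L(1+k_j/(\delta\rho))$, which proves (6).

Both $b^+$ and $b^-$ are within $O(\sqrt\epsilon/\delta)$ of $\bar b_j$, and $\varphi'$ is Lipschitz. The mean value theorem gives
$$D_j^\rho(x)\ge L\Big(1-\frac{\bar b_j^2}{a_*^2}-(1-p_j)-\frac{\sigma_jk_j}\rho\Big)-O(\sqrt\epsilon/\delta).$$
Use $\sigma_jk_j/\rho\le\sigma_j^2/a_*^2+a_*^2k_j^2/(4\rho^2)$, average over $j$, and apply (4). This proves (7).

*Step 2: short and long slopes agree on average.* Put $\Gamma=3/\delta$. Call a Lipschitz probability density $f$ *flat* if $\int\|\nabla f\|_1\le\Gamma d$. Define
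$$S_j^\rho(x)=\frac{g_j^\rho(x+se_j)-g_j^\rho(x)}s,$$
$$E_f=\{(x,j):f(x+ue_j)\ge f(x)/2>0\text{ for all }u\in[0,s]\}.$$
Let $f$ be flat and supported in $G_{r-\rho}$. Draw $X\sim f$, and draw $J$ uniformly from $[d]$, independently. We claim that for every Borel $E\subseteq E_f$,
$$\mathbb P(E_f^c)\le2\Gamma s,\qquad \mathbb E[S_J^\rho(X)^2\mathbf 1_E]\le2C^2,\tag{8}$$
$$\big|\mathbb E[S_J^\rho(X)\mathbf 1_E]-\mathbb ED_J^\rho(X)\big|\le C\sqrt{\mathbb P(E^c)+\Gamma s}.\tag{9}$$

Outside $E_f$ we have $f(x)\le2\int_0^s|\partial_jf(x+ue_j)|\,du$. Integrating gives the first bound.

By telescoping, $S_j^\rho(x)$ is the average of $D_j^\rho(x+ue_j)$ over $u=\rho,3\rho,\dots,s-\rho$. For each such $u$, put $f_{u,j}(y)=f(y-ue_j)\mathbf 1_E(y-ue_j,j)$. Then $0\le f_{u,j}\le2f$, so (6) gives the second bound. Moreover,
$$\mathrm{avg}_j\int\frac{(f_{u,j}-f)^2}{f}\le\mathrm{avg}_j\int|f_{u,j}-f|\le\mathbb P(E^c)+\Gamma s.$$
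Cauchy–Schwarz and (6) now give (9).

*Step 3: a large set of points with good long slopes.* Let $\psi(x)=(1-\mathrm{dist}_\infty(x,G)/(\delta r))_+$, $k=dr$, and $f_0=\psi^k/\int\psi^k$. This density is supported in $G_{\delta r}=G_{r-\rho_1}$ and is at most $1/|G|$. It is flat, since Hölder's inequality gives
$$\int\|\nabla f_0\|_1\le\frac k{\delta r}\,\frac{\int\psi^{k-1}}{\int\psi^k}\le\frac d\delta\Big(\frac{|G_r|}{|G|}\Big)^{1/k}\le\Gamma d.$$
Write $E_0=E_{f_0}$, and define
$$M_0(x)=\mathrm{avg}_j\,\mathbf 1_{E_0^c}(x,j),\qquad M_i(x)=\mathrm{avg}_j\,S_j^{\rho_1}(x)^i\,\mathbf 1_{E_0}(x,j)\quad(i=1,2).$$
For small enough $s_0$ and $\epsilon$, (7)–(9) show that under $f_0$,
$$\mathbb EM_0\le2\Gamma s,\qquad\mathbb EM_1\ge c_*-O(\delta),\qquad\mathbb EM_1^2\le\mathbb EM_2\le2C^2.$$
By Cantelli's inequality, $M_1\ge\mathbb EM_1-\delta$ with probability at least $\pi_\delta=\delta^2/(\delta^2+2C^2)$. By Markov's inequality, each of the events $M_2>C':=8C^2/\pi_\delta$ and $M_0>\sqrt s$ has probability at most $\pi_\delta/4$, provided $s_0$ is small. Hence there is a compact $H\subseteq G_{\delta r}$ with $|H|\ge\pi_\delta|G|/4$ on which
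$$M_0\le\sqrt s,\qquad M_1\ge c_*-O(\delta),\qquad M_2\le C'.\tag{10}$$

*Step 4: transfer.* We show that every Lipschitz probability density $f$ supported in $H+(1-2\delta)rQ$ satisfies
$$\int\|\nabla f\|_1\ge d\,(c_*-O(\delta)).\tag{11}$$
We may assume that $f$ is flat. Its support lies in $G_{r-\rho_2}$. Let $W\sim f$, and choose measurably a point $x(W)\in H$ within $\ell_\infty$ distance $(1-2\delta)r$ of $W$.

Suppose $(x(W),j)\in E_0$. Then both $x(W)$ and $x(W)+se_j$ lie in $G_{\delta r}$. A point of $G$ within $\delta r$ of one of these is within $r-\rho_2$ of the corresponding point $W$ or $W+se_j$. Four applications of (5) give
$$|S_j^{\rho_2}(W)-S_j^{\rho_1}(x(W))|=O\big(\sqrt\epsilon/(\delta s)\big).$$
Let $E=\{(w,j)\in E_f:(x(w),j)\in E_0\}$. By (8) and (10), $\mathbb P(E^c)\le2\Gamma s+\sqrt s$. Using (9), then (10) and Cauchy–Schwarz, we obtain
$$\mathbb ED_J^{\rho_2}(W)\ge c_*-O(\delta)-\sqrt{2\Gamma sC'}-C\sqrt{3\Gamma s+\sqrt s}-O\big(\sqrt\epsilon/(\delta s)\big).$$
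By the order in which the parameters were chosen, this is at least $c_*-O(\delta)$. On the other hand, $|g_j^{\rho_2}|\le1$ implies
$$\mathbb ED_J^{\rho_2}(W)\le\mathrm{avg}_j\,\frac{\|f(\cdot-\rho_2e_j)-f(\cdot+\rho_2e_j)\|_{L^1}}{2\rho_2}\le\frac1d\int\|\nabla f\|_1.$$
This proves (11).

*Step 5: growth.* Let $\mathcal V(u)=|H+uQ|$. For $u\ge0$ and $h>0$ with $u+h\le(1-2\delta)r$, apply (11) to the density proportional to $(1-\mathrm{dist}_\infty(x,H+uQ)/h)_+$. This gives
$$\mathcal V(u+h)\ge\big(1+hd(c_*-O(\delta))\big)\mathcal V(u).$$
Iterating and letting $h\to0$, we get
$$|G_r|\ge\mathcal V((1-2\delta)r)\ge\frac{\pi_\delta}4\,e^{dr(c_*-O(\delta))}\,|G|.$$
By Lemma 4 and (4), $\liminf_{d\to\infty}t_\infty/\sqrt{\epsilon d}\ge\Psi(\tau)-O(\delta\tau)$. Choosing $\delta$ small in terms of $\gamma$ completes the proof. $\square$
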